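\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\let\labelindent\relax
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\inte}{int}

\begin{document}
\title{A Short Proof of Safety-Critical Stabilization for Force-Controlled Nonholonomic Robots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the result of Han and Wang on safety-critical stabilization of force-controlled nonholonomic robots, with one sign in their controller corrected. Their quadratic program is feasible, and its solution is continuous away from the origin of the polar error coordinates. Trajectories remain safe for as long as they are defined. If the target is strictly safe and the weights satisfy $\gamma m\ge m+1$, the origin is locally asymptotically stable in those coordinates. The proof rests on two observations. First, a sine-integral cross term yields a global strict Lyapunov function for the kinematics by exact cancellation, for all positive gains. Second, near the origin the controller is bounded while the input coefficient of the barrier constraint tends to zero, so the program never has to be solved with both constraints active. The original controller is covered. We also show that continuity fails at the origin itself, and that a constant shift of the input restores it.
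\end{abstract}

\section{Introduction}

\IEEEPARstart{P}{arking} a nonholonomic robot is a classical problem, because Brockett's condition \cite{brockett} excludes smooth time-invariant stabilizers in Cartesian coordinates. Aicardi \textit{et al.} \cite{aicardi} avoided the obstruction by passing to polar coordinates, where a smooth feedback exists. Their Lyapunov function is not strict, however, so it gives no decay margin for an optimization-based design to work with.

Such designs are the usual way to add obstacle avoidance. A control Lyapunov function (CLF) and a control barrier function (CBF) each contribute one constraint to a quadratic program (QP) \cite{ames}. The $\gamma m$-QP of Jankovic \cite{jankovic} is a variant that retains local stability in spite of its slack variable. For robots driven by forces, the barrier must first be lifted from positions to velocities, which can be done by backstepping \cite{taylor}.

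Han and Wang \cite{hanwang} combined these tools. They proved a backstepping theorem for reciprocal CBFs \cite[Theorem~1]{hanwang} and used it to obtain safety and local asymptotic stability for the robot \cite[Proposition~5]{hanwang}. Their CLF is valid on a prescribed ball and requires a small weight $\mu$. For the analysis of the QP they refer to \cite{jankovic}. The closest later work is \cite{further}, which treats zeroing CBFs. It makes the CLF global, for a gain $\lambda\ge1$, by adding a quartic term. It then solves the QP on four regions by the Karush--Kuhn--Tucker (KKT) conditions and appeals to the small control property. Another quartic strict Lyapunov function for the same kinematic loop is given in \cite{parking}, under an inequality on the gains.

In this letter, we prove both results of \cite{hanwang} by a shorter route. The simplifications are as follows.
\begin{enumerate}[label={(\roman*)}]
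\item A global strict Lyapunov function for the kinematics is obtained by adding two identities. It becomes a CLF for every $\mu>0$. This requires no Lyapunov equation, invariance principle, cascade theorem, or domination argument.
\item The QP is analyzed without multipliers, without a partition into regions, and without the small control property. The last point matters here: in the input variables of the QP, the drift of the robot does not vanish at the origin.
\end{enumerate}
The main result, Theorem~\ref{thm:main}, accepts any strict Lyapunov function for the kinematics, including that of \cite{hanwang}. It gives continuity away from the origin, safety on the interval of existence, and, for a strictly safe target and $\gamma m\ge m+1$, local asymptotic stability in polar coordinates. Two points of the printed statement need correction, namely a sign and the meaning of continuity; see Remark~\ref{rem:compare}.

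Several ingredients are borrowed. The sine integral is used for the unicycle in the forwarding designs of \cite{parking,forwarding}, with a different steering law. The feedback \eqref{eq:k} is standard backstepping \cite{kkk}, and \eqref{eq:pmn} is a multiple of the minimum-norm law of \cite{freeman}. The continuity argument is the classical one behind Berge's maximum theorem; see \cite{mestres} for its control context. The linear bound on the barrier appears in \cite[Corollary~1]{scaling}.

Section~\ref{sec:cbf} treats the QP and cascaded barriers, and Section~\ref{sec:main} proves the main result. Section~\ref{sec:comp} contains complements that the proof does not use. Section~\ref{sec:concl} concludes.

\section{Quadratic Programs and CBFs}\label{sec:cbf}

\subsection{Barrier Functions and the $\gamma m$-QP}

Take a system
\begin{equation}\label{eq:sys}
\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\ u\in\mathbb R^\ell,
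\end{equation}
and a $C^1$ function $h$. As in \cite{hanwang}, we write $\mathcal C=\{h\ge0\}$, $\inte\mathcal C=\{h>0\}$, and $\partial\mathcal C=\{h=0\}$.

\begin{definition}[Reciprocal CBF]
Let $B>0$ be differentiable on $\inte\mathcal C$ and tend to infinity at $\partial\mathcal C$. We call $B$ a \textit{CBF} for \eqref{eq:sys} if, for some $\alpha_B\in\mathcal K$, the inequality $L_fB<\alpha_B(1/B)$ holds wherever $L_gB=0$.
\end{definition}

Fix $m,\gamma\ge1$ and put $\beta:=\gamma m/(m+1)$. Let $\gamma_f(a):=\gamma a$ for $a\ge0$ and $\gamma_f(a):=a$ for $a<0$. Given scalars $a_i(x)$ and row vectors $b_i(x)$, the $\gamma m$-QP in the unknown $(u,\delta)\in\mathbb R^\ell\times\mathbb R^\ell$ is
\begin{equation}\label{eq:qp}
\begin{aligned}
\min\quad&J:=\tfrac12\big(|u|^2+m|\delta|^2\big)\\
\text{s.t.}\quad&F_1:=\gamma_f(a_1)+b_1(u+\delta)\le0,\\
&F_2:=a_2+b_2u\le0.
\end{aligned}
\end{equation}
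The first constraint will come from a CLF and the second from a CBF. We write $a^+:=\max\{a,0\}$.

\begin{proposition}\label{prop:qp}
Let $a_1,a_2,b_1,b_2$ be continuous on a set $\mathcal X\subset\mathbb R^n$, and assume that on $\mathcal X$:
\begin{enumerate}[label={(A\arabic*)},leftmargin=*]
\item $a_1+b_1k\le0$ for some continuous $k:\mathcal X\to\mathbb R^\ell$, with strict inequality for $x\ne0$;
\item $b_2=0$ implies $a_2<0$.
\end{enumerate}
Then the following hold.
\begin{enumerate}[label={(\roman*)}]
\item Problem \eqref{eq:qp} has a unique solution $(u^*,\delta^*)$ at each $x\in\mathcal X$, and the solution is continuous at each $x\ne0$.
\item If $0\in\mathcal X$ and $b_2(0)=0$, then near the origin $F_2<0$ at the solution, $|u^*|\le\beta|k|$, and
\begin{equation}\label{eq:pmn}
u^*=-\beta a_1^+\,b_1^\top/|b_1|^2,
\end{equation}
where the right side is read as zero if $a_1\le0$.
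\end{enumerate}
\end{proposition}

\begin{IEEEproof}
(i) By (A2), some $u$ gives $F_2<0$. If $b_1\ne0$, some $\delta$ then gives $F_1<0$. If $b_1=0$, (A1) gives $F_1\le0$, strictly for $x\neq0$. The feasible set is therefore nonempty, closed, and convex, so $J$ has a unique minimizer $p(x)$ on it.

Let $x_j\to x\ne0$. A strictly feasible point at $x$ is feasible at $x_j$ for large $j$. Such points exist and, by convexity, come arbitrarily close to $p(x)$. Hence $\limsup J(p(x_j))\le J(p(x))$. The sequence $p(x_j)$ is thus bounded, and each of its cluster points is feasible and optimal at $x$. So $p(x_j)\to p(x)$.

(ii) Drop the second constraint. If $a_1\le0$, the minimizer is zero. If $a_1>0$, then $b_1\ne0$ by (A1), and the identity
\[
2(m+1)J=m|u+\delta|^2+|u-m\delta|^2
\]
shows that the minimizer has $u=m\delta$ and $u+\delta=-\gamma a_1b_1^\top/|b_1|^2$. In both cases $u$ is given by \eqref{eq:pmn}. Since (A1) gives $a_1^+\le|b_1||k|$, we have $|u|\le\beta|k|$. Consequently
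\[
F_2\le a_2+\beta|b_2||k|\to a_2(0)<0\quad\text{as }x\to0.
\]
Near the origin this minimizer therefore satisfies the dropped constraint strictly, and it solves \eqref{eq:qp}.
\end{IEEEproof}

\subsection{CBFs for Cascaded Systems}

Append an integrator to \eqref{eq:sys}:
\begin{equation}\label{eq:casc}
\dot x_1=f(x_1)+g(x_1)x_2,\qquad \dot x_2=u.
\end{equation}
The next statement is \cite[Theorem~1]{hanwang}. Its proof uses the same mechanism as \cite{hanwang,taylor}, but neither the state nor the input has to be transformed.

\begin{theorem}[Barrier backstepping]\label{thm:back}
Let $B_1$ be a CBF for \eqref{eq:sys}. Let $x_2^*(x_1)$ be $C^1$ and satisfy $L_fB_1+L_gB_1\,x_2^*<\alpha_B(1/B_1)$ on $\inte\mathcal C$ for some $\alpha_B\in\mathcal K$. Then, for every $H=H^\top>0$,
\[
B:=B_1+(x_2-x_2^*)^\top H(x_2-x_2^*)
\]
is a CBF for \eqref{eq:casc} with respect to $\mathcal C\times\mathbb R^\ell$.
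\end{theorem}

\begin{IEEEproof}
Positivity and blow-up follow from $B\ge B_1$. The coefficient of $u$ in $\dot B$ vanishes only where $x_2=x_2^*$. There the quadratic term and its gradient are zero, so $B=B_1$ and $\dot B=L_fB_1+L_gB_1\,x_2^*<\alpha_B(1/B)$.
\end{IEEEproof}

\section{Problem Statement and Main Result}\label{sec:main}

The robot has position $(x,y)$, heading $\theta$, and velocities $\eta:=(v,\omega)$, and it obeys
\begin{equation}\label{eq:robot}
\dot x=v\cos\theta,\quad \dot y=v\sin\theta,\quad \dot\theta=\omega,\quad \dot\eta=u.
\end{equation}
The task is to park it at the origin while keeping $h(x,y)>0$, where $h$ is a given $C^1$ function.

We use the coordinates of \cite{hanwang}. Write $(x,y)=\rho(\cos\phi,\sin\phi)$ and $\alpha:=\theta-\phi$, with real-valued angles that vary continuously along the motion. For $\rho>0$, set
\[
q:=(\rho,\phi,\alpha),\quad w:=(v/\rho,\omega),\quad \bar u:=(u_1/\rho,u_2).
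\]
Then $\dot q=g(q)w$ and $\dot w=\bar u-(w_1^2\cos\alpha,0)$, with $g$ as in \eqref{eq:fg} below. Fix gains $k_\rho,k_\alpha,\lambda>0$ and abbreviate $s:=\sinc(2\alpha)$, where $\sinc t:=(\sin t)/t$ and $\sinc0:=1$. The virtual control, which goes back to \cite{aicardi}, is
\[
w^*:=\big(-k_\rho\cos\alpha,\ -k_\alpha\alpha-k_\rho s(\alpha-\lambda\phi)\big).
\]
With $\zeta=(z,\tilde\omega):=w-w^*$ and $\chi:=(q,\zeta)$, the robot becomes
\begin{equation}\label{eq:err}
\dot q=f(q)+g(q)\zeta,\qquad \dot\zeta=d(\chi)+\bar u,
\end{equation}
where $d:=-(w_1^2\cos\alpha,0)-(\partial w^*/\partial q)\,gw$ and
\begin{equation}\label{eq:fg}
f=\begin{bmatrix}-k_\rho\rho\cos^2\alpha\\-k_\rho s\alpha\\-k_\alpha\alpha+\lambda k_\rho s\phi\end{bmatrix},\quad
g=\begin{bmatrix}\rho\cos\alpha&0\\ \sin\alpha&0\\-\sin\alpha&1\end{bmatrix}.
\end{equation}
The functions $f,g,d$ are smooth for all $\chi\in\mathbb R^5$.

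\subsection{Construction of the CLF}

Let $\mathcal D\subset\mathbb R^3$ be a neighborhood of the origin. We call $V\in C^1(\mathbb R^3)$ \textit{strict on} $\mathcal D$ if both $V$ and $-L_fV$ are positive definite on $\mathcal D$.

\subsubsection{A global strict Lyapunov function}
Put $\kappa:=k_\rho/k_\alpha$ and $S(\alpha):=\int_0^\alpha\sinc(2t)\,dt$. Then $S'=s$, $|s|\le1$, and $|S|\le|\alpha|$.

\begin{proposition}\label{prop:V}
For all positive gains, the function
\[
V_\infty:=\rho^2+2\kappa(\alpha^2+\lambda\phi^2)+\phi^2/\kappa-2\phi S
\]
is strict on $\mathbb R^3$.
\end{proposition}

\begin{IEEEproof}
Since $2|\phi S|\le\phi^2/\kappa+\kappa\alpha^2$, we have $V_\infty\ge\rho^2+\kappa\alpha^2+2\kappa\lambda\phi^2$. By \eqref{eq:fg},
\begin{align}
L_f(\alpha^2+\lambda\phi^2)&=-2k_\alpha\alpha^2,\label{eq:energy}\\
L_f(\phi^2/\kappa-2\phi S)&=2k_\rho s\alpha S-2\lambda k_\rho s^2\phi^2,\notag
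\end{align}
because in the second line the terms $\mp2k_\alpha s\alpha\phi$ cancel. As $s\alpha S\le\alpha^2$, it follows that
\begin{equation}\label{eq:LfV}
L_fV_\infty\le-2k_\rho\big(\rho^2\cos^2\alpha+\alpha^2+\lambda s^2\phi^2\big).
\end{equation}
The bracket can vanish only if $\alpha=0$, and then it equals $\rho^2+\lambda\phi^2$.
\end{IEEEproof}

\begin{remark}[The original function]\label{rem:Vr}
To cover the controller of \cite{hanwang} as well, we repeat their check that their function is strict on the ball $\mathcal D_r:=\{|q|\le r\}$. With $\xi:=(\alpha,\phi)$, the angles obey $L_f\xi=A\xi+K$, where
\[
A:=\begin{bmatrix}-k_\alpha&\lambda k_\rho\\-k_\rho&0\end{bmatrix},\qquad
K:=k_\rho(1-s)\begin{bmatrix}-\lambda\phi\\ \alpha\end{bmatrix}.
\]
Here $A$ is Hurwitz, and $|K|\le c|\xi||\alpha|$ for a constant $c>0$ because $|1-s|\le|\alpha|$. Let $P>0$ solve $A^\top P+PA=-I$, put $\nu:=2c^2r^2\|P\|^2/k_\alpha$, and define
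\[
V_r:=\tfrac\nu2(\rho^2+\alpha^2+\lambda\phi^2)+\xi^\top P\xi.
\]
On $\mathcal D_r$ we have $2\xi^\top PK\le\frac12|\xi|^2+\nu k_\alpha\alpha^2$. With \eqref{eq:energy}, this gives $L_fV_r\le-\nu k_\rho\rho^2\cos^2\alpha-\frac12|\xi|^2$, which is negative definite.
\end{remark}

\subsubsection{Passage to the force-controlled model}
Let $V$ be strict on $\mathcal D$. Fix $0<\epsilon<\mu$ and $\Lambda:=\diag(k_z,k_\omega)>0$, and set $W:=-L_fV/(1+V)$. The CLF of \cite{hanwang} and its decay margin are
\[
\mathcal V:=\mu\ln(1+V)+\tfrac12\zeta^\top\Lambda^{-1}\zeta,\qquad
\sigma:=\epsilon W+\tfrac12|\zeta|^2.
\]
Both are continuous and positive definite on $\mathcal D\times\mathbb R^2$. Along \eqref{eq:err} we have $\dot{\mathcal V}+\sigma=a_1+b_1\bar u$, where
\begin{equation}\label{eq:ab1}
\begin{aligned}
a_1&:=-(\mu-\epsilon)W+\frac{\mu L_gV\,\zeta}{1+V}+\tfrac12|\zeta|^2+b_1d,\\
b_1&:=\zeta^\top\Lambda^{-1}.
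\end{aligned}
\end{equation}
The continuous feedback
\begin{equation}\label{eq:k}
k:=-d-\Lambda\Big(\zeta+\frac{\mu(L_gV)^\top}{1+V}\Big)
\end{equation}
cancels the indefinite terms:
\begin{equation}\label{eq:A1}
a_1+b_1k=-(\mu-\epsilon)W-\tfrac12|\zeta|^2.
\end{equation}
This is (A1), and it places no upper bound on $\mu$.

\subsection{Construction of the CBF}

Fix $H=H^\top>0$ and $\alpha_B\in\mathcal K$. The kinematics in \eqref{eq:robot} have no drift, so $1/h$ is a CBF for them. Theorem~\ref{thm:back} with $x_2^*=0$ then yields the CBF
\[
B:=1/h+\eta^\top H\eta.
\]
It satisfies $\dot B-\alpha_B(1/B)=a_2+b_2\bar u$, where
\begin{equation}\label{eq:ab2}
\begin{aligned}
a_2&:=-\frac{v\,(h_x\cos\theta+h_y\sin\theta)}{h^2}-\alpha_B(1/B),\\
b_2&:=2\eta^\top H\diag(\rho,1).
\end{aligned}
\end{equation}
Since $\eta=\diag(\rho,1)w$, these are continuous functions of $\chi$ on
\[
\mathcal X:=\{\chi:\ q\in\mathcal D,\ \rho\ge0,\ h>0\}.
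\]
Moreover, $b_2w=2\eta^\top H\eta$. Thus $b_2=0$ forces $\eta=0$, and then $a_2=-\alpha_B(h)<0$. This is (A2).

\subsection{The Closed Loop}

Let $\bar u^*$ be the control given by \eqref{eq:qp} with the data \eqref{eq:ab1} and \eqref{eq:ab2}. A \textit{trajectory} is a solution of \eqref{eq:err} with $\bar u=\bar u^*$ in the part of $\mathcal X$ where $\rho>0$, that is, where polar coordinates describe the robot. The statements below hold for every trajectory, so uniqueness of solutions is not needed.

\begin{theorem}[Safety-critical stabilization]\label{thm:main}
Let $V$ be strict on $\mathcal D$; for instance, take $V_\infty$ on $\mathbb R^3$ or $V_r$ on $\mathcal D_r$. For any parameters as above, the following hold.
\begin{enumerate}[label={(\roman*)}]
\item The QP has a unique solution at every point of $\mathcal X$. The control $\bar u^*$ is continuous on $\mathcal X\setminus\{0\}$, hence along every trajectory.
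\item The set $\inte\mathcal C$ is forward invariant. More precisely, a trajectory on which $B$ starts at $B_\circ$ satisfies
\[
h(x(t),y(t))\ge\frac1{B_\circ+t\,\alpha_B(1/B_\circ)}
\]
throughout its interval of existence.
\item If $h(0,0)>0$, then near $\chi=0$ the barrier constraint is inactive ($F_2<0$) and $\bar u^*$ is bounded.
\item If $h(0,0)>0$ and $\gamma m/(m+1)\ge1$, then $\chi=0$ is locally asymptotically stable. In particular, trajectories that start near it extend to all $t\ge0$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
We have verified (A1) and (A2). Also, $\eta=0$ at $\chi=0$, so $b_2(0)=0$ when $h(0,0)>0$. Hence Proposition~\ref{prop:qp} gives (i) and (iii).

(ii) The constraint $F_2\le0$ gives $\dot B\le\alpha_B(1/B_\circ)$ whenever $B\ge B_\circ$. Therefore $1/h\le B\le B_\circ+t\,\alpha_B(1/B_\circ)$.

(iv) Near the origin, \eqref{eq:pmn} and $\beta\ge1$ give
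\[
\dot{\mathcal V}=a_1-\beta a_1^+-\sigma\le-\sigma.
\]
Take any sufficiently small $R>0$. A trajectory that starts with $|\chi|<R$ and with $\mathcal V$ below its minimum on $\{|\chi|=R\}$ never reaches that sphere, which proves stability. Along it $|\dot\rho|\le(k_\rho+R)\rho$, so $\rho$ cannot reach zero in finite time. The trajectory thus stays, on bounded time intervals, in a compact subset of the open region where the closed loop is continuous, and it extends to all $t\ge0$. Finally, if $\mathcal V$ had a positive limit, $\sigma$ would be bounded away from zero, contradicting $\mathcal V\ge0$. So $\chi\to0$.
\end{IEEEproof}

\begin{remark}[Comparison with the original statement]\label{rem:compare}
Proposition~5 of \cite{hanwang} is the case $V=V_r$, with $\mu$ and $\epsilon$ small and $\beta=1$, read as follows.
\begin{enumerate}[label={(\alph*)}]
\item The margin printed there is $-\sigma$. The definition of a CLF in that paper requires a positive margin, so we have corrected the sign.
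\item Continuity holds along trajectories, as the abstract of \cite{hanwang} states, and indeed at every $\chi\ne0$. It is false at $\chi=0$ by Example~\ref{ex:disc}. Example~\ref{ex:shift} repairs this.
\item The definition of invariance in \cite{hanwang} takes for granted that trajectories exist for all $t\ge0$. For such trajectories, (ii) is that property. Completeness far from the origin is proved neither there nor here.
\end{enumerate}
As in \cite{hanwang}, stability refers to $\chi$. In Cartesian coordinates we assert only convergence.
\end{remark}

\section{Complementary Results}\label{sec:comp}

\subsection{Behavior of the Controller at the Origin}

Assume $h(0,0)>0$. At $\chi=0$ we have $w=(-k_\rho,0)$, $gw=0$, and $\nabla V=0$. Hence
\[
k(0)=-d(0)=\bar u_\circ:=(k_\rho^2,0)\ne0.
\]

\begin{example}[Discontinuity]\label{ex:disc}
Let $\chi=(\tau,0,0,-k_z\tau,\pm k_\omega\tau)$ with $\tau\downarrow0$. Then $b_1=\tau(-1,\pm1)$. Also $W=o(\tau)$, because $f=O(\tau)$ and $\nabla V\to0$. So \eqref{eq:A1} gives $a_1=k_\rho^2\tau+o(\tau)$, and \eqref{eq:pmn} gives
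\[
\bar u^*\to\tfrac12\beta k_\rho^2\,(1,\mp1).
\]
Thus even the physical input $u_2=\bar u_2^*$ has no limit at the origin.
\end{example}

\begin{example}[Restoring continuity]\label{ex:shift}
Write $\bar u=\bar u_\circ+\hat u$ and pose \eqref{eq:qp} for $\hat u$, with $a_i+b_i\bar u_\circ$ in place of $a_i$. Then (A1) holds with $k-\bar u_\circ$, and (A2) is unaffected. Theorem~\ref{thm:main} therefore holds for this controller, with the same proof. In addition, $|\hat u^*|\le\beta|k-\bar u_\circ|\to0$ as $\chi\to0$, so the control is continuous on all of $\mathcal X$.
\end{example}

\subsection{The Nominal Controller}

The nominal law of \cite{hanwang} is $\bar u=-d-\Lambda\zeta$. Theorem~\ref{thm:main} does not use it, but its properties \cite[Propositions~1 and~3]{hanwang} follow quickly.

\begin{proposition}
Let $V=V_\infty$ on $\mathbb R^3$ or $V=V_r$ on $\mathcal D_r$. Under the nominal law, $\dot{\mathcal V}\le-\frac\mu2W-\frac12|\zeta|^2$ for all sufficiently small $\mu>0$. Moreover, this law makes the origin of \eqref{eq:err} globally asymptotically stable and locally exponentially stable.
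\end{proposition}

\begin{IEEEproof}
We first find a constant $M$ such that
\begin{equation}\label{eq:M}
|L_gV|^2\le M(1+V)(-L_fV).
\end{equation}
Below, $C$ denotes various constants. For $V=V_\infty$,
\[
L_gV=\big[\,2\rho^2\cos\alpha+(\partial_\phi V-\partial_\alpha V)\sin\alpha,\ \ 4\kappa\alpha-2s\phi\,\big]
\]
and $|\nabla V|\le C|q|$. Hence $|L_gV|\le C(1+|q|)\,|(\rho\cos\alpha,\alpha,s\phi)|$, and \eqref{eq:M} follows from \eqref{eq:LfV} and $|q|^2\le CV$. For $V=V_r$, it follows from $|L_gV|\le C|q|$ and
\[
|q|^2\le\rho^2\cos^2\alpha+(1+r^2)|\xi|^2\le-CL_fV\quad\text{on }\mathcal D_r.
\]
For $\mu\le1/M$, Young's inequality now gives
\[
\dot{\mathcal V}=-\mu W+\frac{\mu L_gV\,\zeta}{1+V}-|\zeta|^2\le-\tfrac\mu2W-\tfrac12|\zeta|^2.
\]
With $V=V_\infty$, the function $\mathcal V$ is proper, which gives global asymptotic stability. Near the origin, $\mathcal V$ and $W+|\zeta|^2$ are bounded above and below by positive multiples of $|\chi|^2$, which gives local exponential stability.
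\end{IEEEproof}

\section{Conclusion}\label{sec:concl}

The result of Han and Wang follows from one cancellation in the kinematics, one backstepping identity, and the bound $|u^*|\le\beta|k|$ near the origin. This argument covers their sign-corrected controller as well as a version built on a global CLF, for all positive gains. It does not settle whether trajectories far from the target are complete, and it does not exclude undesired equilibria. Both questions, and the treatment of input bounds, are left open here.

\begin{thebibliography}{99}
\bibitem{brockett} R.~W. Brockett, ``Asymptotic stability and feedback stabilization,'' in \emph{Differential Geometric Control Theory}. Birkh\"auser, 1983, pp.~181--191.

\bibitem{aicardi} M.~Aicardi, G.~Casalino, A.~Bicchi, and A.~Balestrino, ``Closed loop steering of unicycle like vehicles via Lyapunov techniques,'' \emph{IEEE Robot. Autom. Mag.}, vol.~2, no.~1, pp.~27--35, 1995.

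\bibitem{ames} A.~D. Ames, X.~Xu, J.~W. Grizzle, and P.~Tabuada, ``Control barrier function based quadratic programs for safety critical systems,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~8, pp.~3861--3876, 2017.

\bibitem{jankovic} M.~Jankovic, ``Robust control barrier functions for constrained stabilization of nonlinear systems,'' \emph{Automatica}, vol.~96, pp.~359--367, 2018.

\bibitem{taylor} A.~J. Taylor, P.~Ong, T.~G. Molnar, and A.~D. Ames, ``Safe backstepping with control barrier functions,'' in \emph{Proc. IEEE Conf. Decis. Control}, 2022, pp.~5775--5782.

\bibitem{hanwang} T.~Han and B.~Wang, ``Safety-critical stabilization of force-controlled nonholonomic mobile robots,'' \emph{IEEE Control Syst. Lett.}, vol.~8, pp.~2469--2474, 2024, arXiv:2408.10941.

\bibitem{further} B.~Wang, T.~Han, and G.~Wang, ``Further results on safety-critical stabilization of force-controlled nonholonomic mobile robots,'' \emph{ASME Lett. Dyn. Syst. Control}, vol.~6, 021011, arXiv:2510.14931, 2025.

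\bibitem{parking} V.~Todorovski, K.~H. Kim, A.~Astolfi, and M.~Krsti\'c, ``Nonholonomic robot parking by feedback---Part I: Modular strict CLF designs,'' arXiv:2511.15119, 2025.

\bibitem{forwarding} M.~Krsti\'c, V.~Todorovski, K.~H. Kim, and A.~Astolfi, ``Integrator forwarding design for unicycles with constant and actuated velocity in polar coordinates,'' arXiv:2509.25579, 2025.

\bibitem{kkk} M.~Krsti\'c, I.~Kanellakopoulos, and P.~V. Kokotovi\'c, \emph{Nonlinear and Adaptive Control Design}. Wiley, 1995.

\bibitem{freeman} R.~A. Freeman and P.~V. Kokotovi\'c, \emph{Robust Nonlinear Control Design}. Birkh\"auser, 1996.

\bibitem{mestres} P.~Mestres, A.~Allibhoy, and J.~Cort\'es, ``Regularity properties of optimization-based controllers,'' arXiv:2311.13167, 2023.

\bibitem{scaling} T.~Han and B.~Wang, ``Scaling-based reciprocal control barrier functions for nonholonomic mobile robots,'' arXiv:2608.22633, 2026.
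\end{thebibliography}

\end{document}
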